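# $k$-means as Fast as Closest Pair via Ball Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for $k$-means with many centers rely on locality-sensitive hashing, and their guarantees multiply the error of the hashing by the error of the clustering method. We show that this compounding can be avoided. For all constants $\alpha\ge 30$ and $\varepsilon>0$, we compute an $\alpha$-approximate solution for $n$ points in $\mathbb R^d$ in time $\widetilde O(nd+k^{1+1/(2\alpha-1)+\varepsilon})$. Up to $\varepsilon$, this is the best exponent known even for $n=k+1$, where the problem is approximate closest pair. In particular, we obtain a $30$-approximation in near-linear time whenever $k\le n^{0.98}$.

## 1 Introduction

The $k$-means problem is the most common formal model of clustering. Its input is a set of $n$ points in $\mathbb R^d$, and it asks for $k$ centers that minimize the total squared distance from the points to their nearest centers. The standard seeding method, $k$-means++ [4], gives an $O(\log k)$-approximation in time $\Theta(ndk)$, which is quadratic when $k$ is large.

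Cohen-Addad, Lattanzi, Norouzi-Fard, Sohler and Svensson [7] accelerated this method with tree embeddings, hashing and rejection sampling. They obtain an $O(c^3\log k)$-approximation in time $\widetilde O(nd+(n\log\Delta)^{1+O(1/c)})$, where $\Delta$ is the aspect ratio and $c$ is the square of their parameter. Shah, Agrawal and Jaiswal [18] give a variant with ratio $O(c^2\log k)$ and a data-dependent running time. Dupré la Tour and Saulpic [10] removed the factor $\log k$ with a greedy algorithm. The best trade-off we know of is that of Jiang, Jin, Lou and Lu [15]: an $O(c)$-approximation in time $\widetilde O(dn^{1+1/c}\log\Delta)$. They also observe that a coreset moves the superlinear term from $n$ to $k$.

The algorithm of [15] runs a local search with ratio about $86$ on a Euclidean spanner [12], and this ratio is multiplied by the squared stretch. For a target ratio $\alpha$, the exponent is therefore $1+C/\alpha$ with a large constant $C$. The natural limit is much lower. For $n=k+1$, an $\alpha$-approximate clustering amounts to a $\sqrt\alpha$-approximate closest pair. Data-dependent hashing finds such a pair with exponent $1+1/(2\alpha-1)+o(1)$ [3], and to our knowledge faster methods exist only for small ratios [2].

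**Our contribution.** We reach the closest-pair exponent for all $n$ and $k$, as soon as $\alpha\ge30$.

- We compute an $\alpha$-approximation in time $\widetilde O(nd+k^{1+1/(2\alpha-1)+\varepsilon})$, with no dependence on $\Delta$ (Theorem 5.3). At exponent $1+1/c$ with $c\ge59$, the ratio is $(c+1)/2+\varepsilon$, compared with $O(c^3\log k)$ in [7] and $O(c)$ in [15]. The gain over [15] is a constant factor in the ratio or, for a fixed ratio and large $k$, a polynomial factor in the time.
- We show that a smaller exponent for any one $\alpha\ge30$ would give a smaller exponent for $\sqrt\alpha$-approximate closest pair (Proposition 5.5).

Our main idea is to use each hash bucket in one of two ways. If few of its points still need a center, we can afford their exact distances to the whole bucket. If many do, the bucket is itself a cluster. The constant losses of the clustering method affect only costs of the first kind, and the loss of the hashing affects only costs of the second kind. There are three steps.

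– We cover all close pairs of points by pairs of concentric balls whose squared radii have a small *sum*. The construction adapts the decomposition into caps and a pseudo-random remainder, and the three-point analysis, of Andoni and Razenshteyn [3].

– We run the Jain–Vazirani algorithm [14] on a graph that is discovered from these balls while the dual variables grow. The bound on the sum of the squared radii is exactly what is needed to compare the dual solution with the optimum. A rounding step then gives a clustering with slightly more than $k$ centers.

– We first reduce the input to a weighted set that has few points beyond $k$. The surplus centers are then so few that they can be removed at negligible cost.

## 2 Preliminaries

**Basic notation.** The input is $P\subseteq\mathbb R^d$ with $|P|=n$. Point sets may contain repeated points and may have positive weights $w_x$. Let $\operatorname{cost}(Q,S)=\sum_{x\in Q}w_x\operatorname{dist}(x,S)^2$. A set $T$ has weight $w(T)$, centroid $\mu(T)$, and $\operatorname{cost}(T)=\operatorname{cost}(T,\{\mu(T)\})$. We use the identities

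$$\operatorname{cost}(T,\{s\})=\operatorname{cost}(T)+w(T)\|\mu(T)-s\|^2,\tag{1}$$

$$\operatorname{cost}(T)=\frac1{2w(T)}\sum_{x,y\in T}w_xw_y\|x-y\|^2.\tag{2}$$

The cost of a partition is the total cost of its parts. The optimum $\mathrm{OPT}_k(Q)$ is the least cost of a partition of $Q$ into at most $k$ parts, and $\mathrm{OPT}=\mathrm{OPT}_k(P)$. We assume $\mathrm{OPT}>0$, since otherwise sorting solves the problem.

In all lemmas, $\alpha\ge29.9$ and a sufficiently small $\varepsilon>0$ are constants, and

$$\rho=\frac1{2\alpha-1},\qquad \beta=\frac\alpha2-\frac13\ \ge\ \frac73\cdot\frac{25}4 .$$

The notation $\widetilde O$ hides powers of $\log n$, which may depend on $\alpha$ and $\varepsilon$. The constants in error terms such as $O(\varepsilon)$ depend only on $\alpha$. "With high probability" means probability $1-O(n^{-2})$. We assume that $n$ exceeds a suitable constant, as smaller inputs can be solved by enumeration. Real arithmetic, rounding, and sampling a uniform or Gaussian number take unit time.

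**Dimension reduction and random grids.** In time $\widetilde O(nd)$ one can map $O(n)$ points to dimension $d'=O(\varepsilon^{-2}\log n)$ so that, with high probability, every squared distance is multiplied by a factor in $[1/(1+\varepsilon),1]$ [16]. By (2), the same holds for the cost of every partition.

In $\mathbb R^{d'}$, a randomly shifted grid of side $2\sqrt{d'}\,r$ separates two points at distance at most $r$ with probability at most $1/2$. We call the cells of $O(\log n)$ independent such grids the *cells of scale $r$*. With high probability, any two of the points at distance at most $r$ share such a cell. Points that share one are at distance at most $\Gamma r$ in the original space, where $\Gamma=4d'$.

**Interpolating between partitions.** The following lemma, proved in Appendix A, reaches any prescribed number of parts at a proportional cost.

**Lemma 2.1.** *Let $k_1\le k'\le k_2$ be integers with $k_1<k_2$. Let $\mathcal A,\mathcal B$ be partitions of $Q\subseteq\mathbb R^d$ with $|\mathcal A|\le k_1$ and $|\mathcal B|\le k_2$. In time $\widetilde O(|Q|d)$ one can compute a partition with at most $k'$ parts and expected cost at most*

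$$\operatorname{cost}(\mathcal B)+\frac{k_2-k'}{k_2-k_1}\Big(\sqrt{\operatorname{cost}(\mathcal A)}+\sqrt{\operatorname{cost}(\mathcal B)}\Big)^2 .$$

## 3 Ball Covers

In this section and the next, $Q$ is a set of $N\le n$ points in dimension $d'=O(\log n)$.

A *block* is a tuple $(A,B,o,\tau)$ with $A,B\subseteq Q$ and $o\in\mathbb R^{d'}$, such that $\|x-o\|^2\le\tau$ for all $x\in A$. Its size is $|A|+|B|$. A *ball cover of scale $r$* is a list of blocks with two properties:

1. Every block has $\tau\ge\beta r^2$.
2. For all $x,y\in Q$ with $\|x-y\|\le r$, there are blocks $(A,B,o,\tau)$ and $(A',B',o',\tau')$ with
$$(x,y)\in A\times B,\qquad (y,x)\in A'\times B',\qquad \tau+\tau'\le(\alpha+\varepsilon)r^2 .$$

**Lemma 3.1.** *For every $r>0$ one can compute, in time $\widetilde O(N^{1+\rho+\varepsilon})$, a list of blocks of total size $\widetilde O(N^{1+\rho+\varepsilon})$ that is a ball cover of scale $r$ with high probability.*

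To see where $\rho$ comes from, view a close pair from a point $o$. Either $o$ can serve as the center of both blocks, or the cosine of the angle at $o$ is at least $1-1/\alpha$. For such angles, spherical hashing has exponent $\rho$. The proof is in Appendix B.

## 4 SparsePrimalDual Algorithm

Assume that $N>k$, that all weights are at least $1$, and that $w(Q)\le2n$. We are also given a positive number $\Phi\ge\mathrm{OPT}_k(Q)$ and an integer $M\ge1$. Put

$$\bar\alpha=(1+\varepsilon)(\alpha+\varepsilon),\qquad U=\bar\alpha\,(\mathrm{OPT}_k(Q)+\Phi/n).$$

Let $\mathcal R$ consist of the numbers $(1+\varepsilon)^i\Phi/n^2$ for $i=0,1,\dots$, up to and including the first that exceeds $2\bar\alpha\Phi$. We build a ball cover of scale $r$ for each of the $O(\log n)$ values $r^2\in\mathcal R$.

Algorithm 1 takes a price $\Lambda\in\mathcal R$ for opening a center. It returns centers $S\subseteq Q$, further centers $F$ called *hubs*, and an assignment $\sigma$. Hubs are treated as distinct from the points of $Q$ and play the role of the penalties in [6]. The pruning rule is that of Ahmadian et al. [1].

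> **Algorithm 1: SparsePrimalDual$(\Lambda)$**
>
> *Growth.* At time $0$, every $x\in Q$ is active and has an arc $x\to x$ of cost $c(x,x)=0$. The value $v_x$ equals the current time until $x$ stops, and is then fixed. The *load* of $y$ is $\sum_{x\to y}w_x(v_x-c(x,y))$. Apply the following rules, giving priority to the first two, until all points have stopped.
>
> 1. When the load of $y$ reaches $\Lambda$, declare $y$ *tight* and let $t_y$ be the current time.
> 2. When an active $x$ has an arc to a tight $y$, stop $x$ and call $y$ its *witness*.
> 3. Process each block $(A,B,o,\tau)$ at time $\tau$, one block at a time.
>    - If $A$ has at least $M$ active points, stop them, call them *captured*, and add $o$ to $F$ as their hub.
>    - Otherwise, for each active $x\in A$ and each $y\in B$ with $\beta\|x-y\|^2\le\tau$, add an arc $x\to y$ of cost $\tau$ if there is none yet.
>
> *Pruning.* Say that $x$ *contributes* to $y$ if $x\to y$ is an arc and $v_x>c(x,y)$. Two tight points $y,y'$ *conflict* if they have a common contributor and $\beta\|y-y'\|^2\le\frac94\min(t_y,t_{y'})$. Let $S$ be a maximal conflict-free set of tight points.
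>
> *Assignment.* Let $S_x$ be the set of points of $S$ to which $x$ contributes.
> - If $S_x\neq\emptyset$, let $\sigma(x)$ be a nearest point of $S_x$, with $\sigma(x)=x$ for $x\in S$.
> - Otherwise, if $x$ has a witness, let $\sigma(x)$ be a point of $S$ that equals the witness or conflicts with it.
> - Otherwise, let $\sigma(x)$ be the hub of $x$.

Split $\sum_xw_x\|x-\sigma(x)\|^2$ into the part $C$ with $\sigma(x)\in S$ and the part $\Pi$ with $\sigma(x)\in F$. The next lemma leaves a spare factor $7/3$ on $C$ and none on $\Pi$. All proofs for this section are in Appendix C.

**Lemma 4.1.** *We have $\frac73C+\Pi+\Lambda(|S|-k)\le U$.*

This inequality does not pay for opening the hubs, so we count them instead. Each hub captures at least $M$ points, and a captured point can enter $S$ only with the help of a point outside $S$.

**Lemma 4.2.** *We have $|F|\le9(N-|S|)/M$, and the running time is $\widetilde O(MN^{1+\rho+\varepsilon})$.*

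Finally, we combine the solutions for two consecutive prices. The rounding loses the spare factor on $C$, but only $1+O(\varepsilon)$ on $\Pi$.

**Lemma 4.3.** *Let $1\le L\le\widetilde O(1)$. Given the ball covers, one can compute in expected time $\widetilde O(N^{1+\rho+\varepsilon})$ a partition of $Q$ with at most $k+(N-k)/L$ parts and expected cost at most $(1+O(\varepsilon))U$.*

## 5 Cover-$k$-means Algorithm

The surplus in Lemma 4.3 is a small fraction of $N-k$. We therefore want an instance in which $N-k$ is comparable to the number of centers that can be removed cheaply. The parameter $u$ below estimates that number. All proofs for this section are in Appendix D.

**Lemma 5.1.** *There is a fixed $\gamma=\widetilde O(1)$ for which the following can be computed in time $\widetilde O(nd)$ with high probability: numbers $\Phi,\theta>0$, a power of two $u$ with $1\le u<2k$, a set $Z\subseteq\mathbb R^d$, and an assignment $z(\cdot):P\to Z$ with cluster sizes $n_z\ge1$, such that*

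1. *$\sum_{x\in P}\|x-z(x)\|^2\le\Phi\le\gamma\,\mathrm{OPT}$;*
2. *$k-u\le|Z|\le k$ and $u\le\Phi/\theta\le\gamma u$;*
3. *$\|z-z'\|^2\ge\theta/\min(n_z,n_{z'})$ for distinct $z,z'\in Z$.*

*If $u>1$, one also obtains a map $\psi:Z\to\mathbb R^d$ with at most $k-u/2$ values and $\sum_zn_z\|z-\psi(z)\|^2\le4\Phi$.*

Set

$$\eta=\varepsilon/\gamma,\qquad q=\lceil1/\varepsilon\rceil,\qquad \lambda=\eta^8\theta/\log^2n,\qquad R_z=\tfrac12\sqrt{\theta/n_z},\qquad e_x=\|x-z(x)\|.$$

The *inner set* of $z$ is $I_z=\{x\in P:z(x)=z,\ e_x\le\eta R_z\}$. Points in no inner set are *outer*. We form a weighted set $Q$ as follows.

- Replace each nonempty $I_z$ by its centroid, with weight $|I_z|$, and assign this centroid to $z$.
- Keep each outer point $x$ independently with probability $p_x=\min(1,e_x^2/\lambda)$, with weight $1/p_x$.

Let $\Phi_{\rm in}=\sum_z\operatorname{cost}(I_z)$. This is importance sampling as used for coresets [8, 9], except that we draw only $\widetilde O(u)$ points, which may be far fewer than $k$. They suffice because every cheap solution nearly coincides with $Z$ outside $\widetilde O(u)$ centers.

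**Lemma 5.2.** *The following hold with high probability.*

1. *$|Q|\le k+2\Phi/\lambda$, the weight of $Q$ assigned to each $z$ lies in $[n_z/2,2n_z]$, and $\sum_{x\in Q}w_x\|x-z(x)\|^2\le3\Phi$.*
2. *$\mathrm{OPT}_k(Q)+\Phi_{\rm in}\le\mathrm{OPT}+O(\eta\Phi)$.*
3. *Let $S$ be any set of at most $k$ centers, each an average of $q$ points of $Q$ with repetitions allowed. If $\operatorname{cost}(Q,S)\le2\alpha\Phi$, then $\operatorname{cost}(P,S)\le\operatorname{cost}(Q,S)+\Phi_{\rm in}+O(\eta\Phi)$.*

> **Algorithm 2: Cover-$k$-means**
>
> 1. Apply Lemma 5.1 and construct $Q$. If $|Q|\le k$, return $Q$.
> 2. Reduce the dimension of $Q$ and build the ball covers. Apply Lemma 4.3, with $3\Phi$ in place of $\Phi$ and $L=2\Phi/(\eta\lambda u)$, to obtain a partition $\mathcal B$. Return to the original space.
> 3. If $|\mathcal B|>k$, let $\mathcal A$ be the partition of $Q$ by the value of $\psi(z(x))$. Use Lemma 2.1 to reduce $\mathcal B$ to at most $k$ parts.
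> 4. From each part draw $q$ independent points with probability proportional to weight. Their average is the center of the part.
> 5. Run Steps 2–4 independently $O(\varepsilon^{-1}\log n)$ times. Return the centers of the run in which assigning each part to its own center is cheapest.

Combining the lemmas gives our main result.

**Theorem 5.3.** *For all constants $\alpha\ge30$ and $\varepsilon>0$, Cover-$k$-means with suitable parameters runs in time*

$$\widetilde O\big(nd+k^{\,1+\frac1{2\alpha-1}+\varepsilon}\big)$$

*and, with probability at least $1-1/n$, returns at most $k$ centers of cost at most $\alpha\cdot\mathrm{OPT}$.*

Since $1/59<0.017$ and $0.98\cdot1.017<1$, the choice $\alpha=30$ gives the following.

**Corollary 5.4.** *A $30$-approximation for $k$-means can be computed in time $\widetilde O(nd+k^{1.017})$. This is $\widetilde O(nd)$ for all $k\le n^{0.98}$.*

The exponent in Theorem 5.3 cannot be lowered without also lowering the closest-pair exponent obtained from [3].

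**Proposition 5.5.** *Given $k+1=n$ points and the centers of an $\alpha$-approximate $k$-means solution, one can find a $\sqrt\alpha$-approximate closest pair in time $\widetilde O(nd)$ with high probability.*

## 6 Conclusions

For ratios of at least $30$, general $k$-means can be solved with the best exponent known for closest pair. The result is theoretical: the logarithmic factors are large, and we have run no experiments. Unlike the method of [7], our algorithm handles one value of $k$ at a time and does not imitate the distribution of $k$-means++. The threshold $30$ comes from the constants $25/4$ in the pruning and $7/3$ in the rounding, and it would be interesting to lower it to the best polynomial-time ratio.

## References

[1] S. Ahmadian, A. Norouzi-Fard, O. Svensson, J. Ward. Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. *SIAM J. Comput.* 49(4), 2020.

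[2] J. Alman, T. M. Chan, R. Williams. Polynomial representations of threshold functions and algorithmic applications. FOCS 2016.

[3] A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC 2015.

[4] D. Arthur, S. Vassilvitskii. $k$-means++: the advantages of careful seeding. SODA 2007.

[5] J. Byrka, T. Pensyl, B. Rybicki, A. Srinivasan, K. Trinh. An improved approximation for $k$-median and positive correlation in budgeted optimization. *ACM Trans. Algorithms*, 2017.

[6] M. Charikar, S. Khuller, D. M. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. SODA 2001.

[7] V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, O. Svensson. Fast and accurate $k$-means++ via rejection sampling. NeurIPS 2020; full version on arXiv.

[8] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. STOC 2021.

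[9] A. Draganov, D. Saulpic, C. Schwiegelshohn. Settling time vs. accuracy tradeoffs for clustering big data. SIGMOD 2024.

[10] M. Dupré la Tour, D. Saulpic. Faster and simpler greedy algorithm for $k$-median and $k$-means. arXiv:2407.11217.

[11] F. Grandoni, R. Ostrovsky, Y. Rabani, L. J. Schulman, R. Venkat. A refined approximation for Euclidean $k$-means. *Inf. Process. Lett.* 176, 2022.

[12] S. Har-Peled, P. Indyk, A. Sidiropoulos. Euclidean spanners in high dimensions. SODA 2013.

[13] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG 1994.

[14] K. Jain, V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48(2), 2001.

[15] S. H.-C. Jiang, Y. Jin, J. Lou, P. Lu. Local search for clustering in almost-linear time. arXiv:2504.03513.

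[16] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[17] S. Li, O. Svensson. Approximating $k$-median via pseudo-approximation. *SIAM J. Comput.* 45(2), 2016.

[18] P. Shah, S. Agrawal, R. Jaiswal. Fast $k$-means seeding under the manifold hypothesis. arXiv:2602.01104.

## A Proof Omitted from Section 2

We first record an inequality that is also used in Appendix C. Let $\sigma$ assign the points of a weighted set to centers at total cost $X$, and let $\mathcal B$ partition the same set. For $T\in\mathcal B$, let $\pi(T)$ be the center in $\sigma(T)$ nearest to $\mu(T)$. Every $x\in T$ satisfies $\|\mu(T)-\pi(T)\|\le\|\mu(T)-x\|+\|x-\sigma(x)\|$. Minkowski's inequality therefore gives

$$\sum_{T\in\mathcal B}w(T)\|\mu(T)-\pi(T)\|^2\le\Big(\sqrt X+\sqrt{\operatorname{cost}(\mathcal B)}\Big)^2.\tag{3}$$

**Proof of Lemma 2.1.** Assume $|\mathcal B|>k'$, since otherwise we return $\mathcal B$. Let $\sigma$ send each point to the centroid of its part in $\mathcal A$, and group the parts of $\mathcal B$ by the value of $\pi$. There are at most $k_1$ groups.

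Consider a group of $g\ge2$ parts with weights $w_i$, centroids $\mu_i$ and total weight $w$. By (1) and (2), merging the whole group raises the cost by

$$V=\frac1w\sum_{i<j}w_iw_j\|\mu_i-\mu_j\|^2 .$$

By (1) and (3), the values $V$ of all groups sum to at most $(\sqrt{\operatorname{cost}(\mathcal A)}+\sqrt{\operatorname{cost}(\mathcal B)})^2$.

Merging only parts $i$ and $j$ raises the cost by $w_iw_j\|\mu_i-\mu_j\|^2/(w_i+w_j)$ and lowers $V$ by the same amount. Choose one part with probability proportional to weight, and a second uniformly among the others. The pair $\{i,j\}$ has probability $(w_i+w_j)/((g-1)w)$, so the expected increase is $V/(g-1)$. By induction, $s\le g-1$ such merges cost $sV/(g-1)$ in expectation.

We need $|\mathcal B|-k'$ merges, and at least $|\mathcal B|-k_1$ are available. The ratio of these numbers is at most $(k_2-k')/(k_2-k_1)$. Using the groups in increasing order of $V/(g-1)$ gives the claimed bound. With a balanced tree of weights, each merge takes logarithmic time. $\square$

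## B Proof Omitted from Section 3

**Proof of Lemma 3.1.** Scale so that $r=1$. For a large constant $t$, put

$$\delta=\frac1{2t^4},\qquad m=\lceil4t^4e^{t^2/2}\rceil,\qquad G=\lfloor e^{t^2/2}/4\rfloor .$$

*Construction.* We build a random forest. A node is a tuple $(A,B,o,R)$ with nonempty $A,B\subseteq Q$ and $\|x-o\|\le R$ for all $x\in A$. The roots correspond to the nonempty cells of one randomly shifted grid of side $2\sqrt{d'}$. At a root, both $A$ and $B$ are the points in the cell, $o$ is its center, and $R=d'$.

For every $\tau\in\{\beta,\beta+\varepsilon,\dots\}$ with $\tau':=\alpha+\varepsilon-\tau\ge\beta$, a node outputs the blocks $(A_\tau,B_{\tau'},o,\tau)$ and $(B_{\tau'},A_\tau,o,\tau')$. Here a subscript restricts a set to the points within that squared distance of $o$.

Unless it is at the maximum depth fixed below, the node is then split. Drop the points located at $o$, and stop if $A$ becomes empty. Write $\hat x=(x-o)/\|x-o\|$. Draw $s_1,\dots,s_m$ independently and uniformly from $A$, and define

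$$A^{(l)}=\{x\in A:\langle\hat x,\hat s_l\rangle\ge\delta\},\qquad A^\circ=A\setminus\textstyle\bigcup_lA^{(l)}.$$

Take one of the following steps, each with probability $1/2$.

- *Cap step.* Choose $l$ uniformly and create the single child $(A^{(l)},B,o+\delta R\hat s_l,R\sqrt{1-\delta^2})$.
- *Hash step.* Draw standard Gaussian vectors $g_1,\dots,g_G$. Say that $g$ *accepts* $x$ if $\langle g,\hat x\rangle\ge t$. Child $l$ keeps $o$ and $R$, and receives the points of $A^\circ$ and of $B$ for which $g_l$ is the first accepting vector. Children with an empty side are omitted.

The radius in the cap step is valid. A point of $A^{(l)}$ at distance $s\le R$ from $o$ has squared distance at most $s^2-2\delta^2Rs+\delta^2R^2$ from the new center. This is convex in $s$, and is at most $(1-\delta^2)R^2$ at $s=0$ and $s=R$.

*Angles.* Fix $x\in A$ and $y\in B$ with $\|x-y\|\le1$. Let $f=\|x-o\|^2$ and $f'=\|y-o\|^2$. Call the pair *settled* at the node if $f+f'\le\alpha$ and $\max(f,f')\le\alpha-\beta$.

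For a settled pair, take the least $\tau\in\{\beta,\beta+\varepsilon,\dots\}$ with $\tau\ge f$. Then $\tau'\ge\alpha-\max(f,\beta)\ge\max(f',\beta)$, so the node outputs the two blocks required for $x,y$.

If $\min(f,f')\le1$, then $\max(f,f')\le4$ and the pair is settled. An unsettled pair therefore has $R>1$ and is not dropped. It also satisfies

$$\langle\hat x,\hat y\rangle\ge\frac{f+f'-1}{2\sqrt{ff'}}\ge1-\frac1\alpha .\tag{4}$$

If $f+f'>\alpha$, this follows from $2\sqrt{ff'}\le f+f'$. Otherwise, say $f>\alpha/2+1/3\ge\alpha^2/(2\alpha-1)$. Since $(f-1)+f'\ge2\sqrt{(f-1)f'}$, the fraction is at least $\sqrt{1-1/f}\ge1-1/\alpha$.

*The remainder is spread out.* Suppose the pair is unsettled. Write $\hat x,\hat y=e\cos\phi\pm e'\sin\phi$ with $e,e'$ orthonormal and $0\le\phi\le\pi/4$. Let $X=\{z\in A:\langle\hat z,e\rangle\ge t^{-2}\}$.

If $j$ directions from $X$ have pairwise inner products below $\delta$, the squared norm of their sum lies between $j^2t^{-4}$ and $j+j^2\delta$. Hence $j\le2t^4$. Now draw one more sample $s_{m+1}$. At most $2t^4$ of the $m+1$ samples lie in $X$ and have inner product below $\delta$ with all the other sampled directions. By symmetry,

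$$\mathbf E|X\cap A^\circ|=|A|\cdot\Pr[s_{m+1}\in X\cap A^\circ]\le\frac{2t^4|A|}{m+1}.$$

So with probability at least $1/2$ the samples are *good*, meaning that $|X\cap A^\circ|\le e^{-t^2/2}|A|$.

*One hash step.* Suppose the samples are good and $x\in A^\circ$. Let $t'=t/\cos\phi$. By (4), $t'^2\le2t^2/(2-1/\alpha)=(1+\rho)t^2$.

A Gaussian $g$ accepts both $x$ and $y$ whenever $\langle g,e\rangle\ge t'+1$ and $|\langle g,e'\rangle|\le1$. It thus accepts both with probability at least $e^{-t'^2/2-O(t)}$.

If $g$ accepts $x$, $y$ and a point $z\in A\setminus X$, then $\langle g,t'e+t\hat z\rangle\ge t'^2+t^2$. By the exponential Markov inequality, this has probability at most

$$\exp\big(\tfrac12\|t'e+t\hat z\|^2-t'^2-t^2\big)\le\exp\big(2-\tfrac12(t'^2+t^2)\big).$$

Given that $g$ accepts $x$ and $y$, it therefore accepts $z$ with probability at most $e^{-t^2/2+O(t)}$. By Markov's inequality and goodness, with conditional probability at least $1/2$ it accepts at most $e^{-t^2/2+O(t)}|A|$ points of $A^\circ$.

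For each $l$, with probability at least $1-2Ge^{-t^2/2}\ge1/2$ no vector before $g_l$ accepts $x$ or $y$, independently of $g_l$. Summing over the $G$ disjoint possibilities, we obtain an absolute constant $c_0$ with the following property. With probability at least $\zeta=e^{-\rho t^2/2-c_0t}$, the pair reaches a child whose first set has size at most $\kappa|A|$, where $\kappa=e^{-t^2/2+c_0t}<1$.

*The whole forest.* Let $i_0=\lfloor\log N/\log(1/\kappa)\rfloor+1$ and $j_0=\lceil2\delta^{-2}\ln d'\rceil$. The maximum depth is $i_0+j_0$.

Consider a node that contains the pair, has $|A|<\kappa^{-i}$ and $R^2\le(1-\delta^2)^{-j}$ for integers $i,j\ge0$, and is allowed at least $i+j$ further levels. We claim that the pair is settled in its subtree with probability at least $(\zeta/4)^i(4m)^{-j}$.

We use induction on $i+j$. If the pair is not settled at the node, then $i,j\ge1$. The samples are good with probability at least $1/2$. Given good samples, either $x\notin A^\circ$, and with probability at least $1/(2m)$ the pair reaches a child with parameters $(i,j-1)$; or $x\in A^\circ$, and with probability at least $\zeta/2$ it reaches a child with parameters $(i-1,j)$. The claim follows.

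The pair shares a root with probability at least $1/2$. Moreover $(4m)^{j_0}=\widetilde O(1)$ and $(4/\zeta)^{i_0}=O(N^{\rho+O(1/t)})$. For $t$ large enough, $\widetilde O(N^{\rho+\varepsilon})$ independent forests therefore settle all close pairs with high probability. At each depth of a forest, a point lies in at most one first set and one second set. Each forest thus takes time $\widetilde O(N)$, including its output. $\square$

## C Proofs Omitted from Section 4

The rules of Algorithm 1 imply three facts.

- **(a)** Every arc satisfies $\beta\|x-y\|^2\le c(x,y)\le v_x$, because it is created at time $c(x,y)$ while $x$ is active.
- **(b)** If $x$ contributes to a tight $y$, then $v_x\le t_y$, because $x$ stops by time $\max(c(x,y),t_y)$.
- **(c)** Every final load is at most $\Lambda$, with equality for tight points. In particular $0<v_x\le\Lambda/w_x\le\Lambda$.

Suppose $x$ contributes to tight points $y_1,\dots,y_s$ with $s\ge2$, no two of which conflict. By (b), $\beta\|y_i-y_j\|^2>\frac94v_x$ for $i\neq j$. As in [1, 11], we deduce from (a), (1) and (2) that

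$$\sum_ic(x,y_i)\ge\frac\beta s\sum_{i<j}\|y_i-y_j\|^2>\frac98(s-1)v_x .\tag{5}$$

The left side is less than $sv_x$, so $s\le8$.

### C.1 Analysis of SparsePrimalDual

**Proof of Lemma 4.1.** We bound $\sum_xw_xv_x$ from both sides.

*Upper bound.* Put $\hat c(x,y)=c(x,y)$ if the arc exists, and $\hat c(x,y)=v_x$ otherwise. By (a), $\hat c(x,y)\le v_x$ always. We claim that

$$\hat c(x,y)+\hat c(y,x)\le\bar\alpha\,(\|x-y\|^2+\Phi/n^2).\tag{6}$$

If $\|x-y\|^2>\max\mathcal R$, this follows from (c). Otherwise choose $r^2\in\mathcal R$ with $\|x-y\|^2\le r^2\le(1+\varepsilon)(\|x-y\|^2+\Phi/n^2)$, and take the two blocks for $x,y$ in the cover of scale $r$.

If $x$ is still active after its block $(A,B,o,\tau)$ is processed, then the arc $x\to y$ exists and costs at most $\tau$, since $\tau\ge\beta\|x-y\|^2$. If not, then $v_x\le\tau$. In both cases $\hat c(x,y)\le\tau$. Likewise $\hat c(y,x)\le\tau'$, which proves (6).

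Let $T$ be a part of an optimal partition. By (a) and (c), every $y\in T$ satisfies $\sum_{x\in T}w_x(v_x-\hat c(x,y))\le\Lambda$. Average over $y$ with weights $w_y/w(T)$, and apply (6) and (2):

$$\sum_{x\in T}w_xv_x\le\Lambda+\frac1{2w(T)}\sum_{x,y\in T}w_xw_y\big(\hat c(x,y)+\hat c(y,x)\big)\le\Lambda+\bar\alpha\Big(\operatorname{cost}(T)+\frac{w(T)\Phi}{2n^2}\Big).$$

Summing over the parts gives $\sum_xw_xv_x\le k\Lambda+U$.

*Lower bound.* This follows the case analysis of [1, 11], with one more case for hubs. Let

$$v'_x=v_x-\sum_{y\in S_x}(v_x-c(x,y)),\qquad d_x=\|x-\sigma(x)\|.$$

By (c), $\sum_xw_xv_x=\Lambda|S|+\sum_xw_xv'_x$.

- If $|S_x|=1$, then $v'_x=c(x,\sigma(x))\ge\beta d_x^2$.
- If $|S_x|\ge2$, then (5) gives $v'_x\ge\frac19\sum_{y\in S_x}c(x,y)\ge\frac29\beta d_x^2$.
- If $S_x=\emptyset$ and $x$ has a witness $y$, then $t_y\le v_x$. The triangle inequality gives $\sqrt\beta\,d_x\le(1+\frac32)\sqrt{v_x}$, so $v'_x=v_x\ge\frac4{25}\beta d_x^2$.
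- Otherwise $x$ was captured by a block at time $\tau$, and $v'_x=\tau\ge d_x^2$.

In the first three cases $v'_x\ge\frac73d_x^2$. Hence $\sum_xw_xv'_x\ge\frac73C+\Pi$. $\square$

**Proof of Lemma 4.2.** A captured point $x$ was not tight when it stopped, so $w_xv_x<\Lambda$. If $x\in S$, some $x'\ne x$ must therefore contribute to $x$.

We claim that $x'\notin S$. Otherwise $x'$ contributes to both $x$ and itself, and (a) and (b) give $\beta\|x-x'\|^2\le v_{x'}\le\min(t_x,t_{x'})$. This is a conflict.

By (5), a point outside $S$ contributes to at most $8$ points of $S$. So at most $8(N-|S|)$ captured points lie in $S$, and at most $N-|S|$ lie outside it. Different hubs capture disjoint sets of at least $M$ points, which gives the bound on $|F|$.

A block is processed in time $\widetilde O(|A|+M|B|)$ and creates at most $M|B|$ arcs. Each arc changes the growth rate of one load at most twice, so a priority queue finds the next tight point at logarithmic cost per arc. For the pruning, scan the tight points and maintain the sets $S_x$. Testing $y$ requires at most $8$ comparisons per contributor of $y$, and finds a conflicting point when $y$ is rejected. Lemma 3.1 now gives the running time. $\square$

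### C.2 Rounding

**Proof of Lemma 4.3.** Let $K=\lceil5L/\varepsilon^2\rceil$ and $M=\lceil27K^3/\varepsilon\rceil$. Run Algorithm 1 for every $\Lambda\in\mathcal R$.

At the smallest price, all points become tight before any block is processed, so $S=Q$. The largest price exceeds $U$, so there $|S|\le k$ by Lemma 4.1. Hence there are prices $\Lambda_1=(1+\varepsilon)\Lambda_2$ whose solutions satisfy $k_1:=|S_1|\le k<k_2:=|S_2|$.

Let $a=(k_2-k)/(k_2-k_1)$ and $b=1-a$, so that $ak_1+bk_2=k$. Lemma 4.1 gives $\Lambda_2(k_2-k)\le U$, and also

$$a\big(\tfrac73C_1+\Pi_1\big)+b\big(\tfrac73C_2+\Pi_2\big)\le U+\varepsilon\Lambda_2\,b(k_2-k)\le(1+\varepsilon)U.\tag{7}$$

Put $h=N-k$ and $H=N-k_1$. In each of three cases, we find a partition with at most $k+h/L$ parts whose expected cost is at most $1+O(\varepsilon)$ times the left side of (7).

**Case 1: $H<M/9$.** By Lemma 4.2, neither solution has hubs. With probability $a$, return the partition of solution 1. Otherwise apply Lemma 2.1 to the two solutions with $k'=k$. By Cauchy–Schwarz, the expected cost is at most

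$$aC_1+bC_2+ab\big(\sqrt{C_1}+\sqrt{C_2}\big)^2\le2(aC_1+bC_2).$$

**Case 2: $H>h/\varepsilon^2$.** Here $a\le h/H<\varepsilon^2$ and $|F_1|\le9H/M\le\varepsilon H/2\le\varepsilon(k-k_1)$. Apply Lemma 2.1 with the size bounds $k_1+|F_1|$ and $k_2+|F_2|$, and with $k'=k+|F_2|$. By Lemma 4.2, $k'\le k+9h/M\le k+h/L$.

The fraction in Lemma 2.1 is at most $a/(1-\varepsilon)$. With $X_i=C_i+\Pi_i$, the expected cost is at most

$$X_2+\frac a{1-\varepsilon}\big((1+\varepsilon)X_1+(1+1/\varepsilon)X_2\big)\le(1+O(\varepsilon))(aX_1+bX_2).$$

**Case 3: $M/9\le H\le h/\varepsilon^2$.** We use a variant of star rounding [17, 5]. About the sizes of the solutions we use only $ak_1+bk_2=k$ and $N-k_i\le H$. We may therefore exchange the two solutions if necessary, keeping the value of $H$, and assume $a\le1/2$.

*Stars.* Let $J$ be the set of points assigned to a hub in neither solution, and let $J_y=\{x\in J:\sigma_2(x)=y\}$. If $J_y\ne\emptyset$, let $\pi(y)$ be the center in $\sigma_1(J_y)$ nearest to $\mu(J_y)$, and call $y$ a *leaf* of $\pi(y)$. Let $\ell_z$ be the number of leaves of $z\in S_1$, and call $z$ *large* if $\ell_z>K+1$.

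Each $z\in S_1$ tosses an independent coin that shows heads with probability $a$. Open centers as follows.

- Open all hubs and all large $z$.
- For every other $z\in S_1$, open $z$ on heads and all its leaves on tails.
- Call $y\in S_2$ *free* if it is not a leaf or is a leaf of a large center. Open each free $y$ independently with probability $b$.

A point of $S_1\cap S_2$ is treated as two separate centers. Every center of $S_2$ is open with probability exactly $b$, and $\pi(y)$ is open whenever a leaf $y$ is closed.

*Number of centers.* Call $y\in Q$ *untouched* if $y\in S_1\cap S_2$ and $\sigma_2$ assigns no other point to it. An untouched $y$ has $\pi(y)=y$. At most $3H$ points are touched, since at most $H$ lie outside each $S_i$ and at most $H$ receive another point under $\sigma_2$.

It follows that $\sum_z|\ell_z-1|\le6H$, that at most $3H/K$ centers are large, and that at most $6H$ centers are free. The number of open centers other than hubs thus has mean at most $k+3H/K$ and variance at most $\frac14(6KH+6H)\le3KH$. By Chebyshev's inequality, it exceeds $k+4H/K$ with probability at most $3K^3/H\le\varepsilon$.

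There are at most $18H/M\le H/K$ hubs. So with probability at least $1-\varepsilon$ we open at most $k+5H/K\le k+h/L$ centers. We repeat until this happens, which raises the expected cost by a factor of at most $1/(1-\varepsilon)$.

*Cost.* Let $d_i=\|x-\sigma_i(x)\|$, and assign $x$ as follows.

- If both $\sigma_1(x)$ and $\sigma_2(x)$ are hubs, use the nearer one.
- If only $\sigma_2(x)$ is a hub, use $\sigma_1(x)$ when its coin shows heads, and the hub otherwise.
- If only $\sigma_1(x)$ is a hub, use $\sigma_2(x)$ when it is open, and the hub otherwise.
- If $x\in J$, use $\sigma_1(x)$ when its coin shows heads. Otherwise use $\sigma_2(x)$ if it is open, and $\pi(\sigma_2(x))$ if not.

In the first three cases, the expected squared distance is at most $ad_1^2+bd_2^2$. In the fourth, the last option has probability $ab$ if different coins govern $\sigma_1(x)$ and $\sigma_2(x)$, and probability $0$ if the same coin does. It adds at most $ab\|x-\pi(\sigma_2(x))\|^2$ to that bound.

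Apply (1) and (3) to the partition of $J$ into the sets $J_y$. With $\xi_1=\sqrt{aC_1}$ and $\xi_2=\sqrt{bC_2}$, the added terms have weighted sum at most

$$ab\Big(C_2+\big(\sqrt{C_1}+\sqrt{C_2}\big)^2\Big)=b\xi_1^2+2\sqrt{ab}\,\xi_1\xi_2+2a\xi_2^2\le\tfrac43(\xi_1^2+\xi_2^2).$$

The last step holds because, for $a\le1/2$, both $\frac43-b$ and $\frac43-2a$ are positive and

$$(\tfrac43-b)(\tfrac43-2a)-ab=\tfrac49-\tfrac a3-a^2>0.$$

The expected cost before conditioning is therefore at most the left side of (7).

In all three cases the rounding takes expected time $\widetilde O(N)$. $\square$

## D Proofs Omitted from Section 5

### D.1 The rough solution

We use the following result, which is the approximation analysis in Appendix E.1 of [7].

**Theorem D.1 ([7]).** *Suppose that $\mathrm{Query}(x)$ always returns an opened center whose distance from $x$ is at most $c$ times that of the nearest one, and that $\|x-\mathrm{Query}(x)\|$ never increases as centers are opened. Open a uniformly random input point, and then $k-1$ further points, each drawn with probability proportional to $\|x-\mathrm{Query}(x)\|^2$. The expected cost of these centers is at most $8c^6(\ln k+2)\,\mathrm{OPT}$.*

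**Proof of Lemma 5.1.** We first find a partition with at most $k$ parts and cost $\widetilde O(\mathrm{OPT})$. For this purpose we may work in dimension $d'$.

*Bounding the aspect ratio* (compare [9]). Project the points on a standard Gaussian vector. With high probability, every distance is multiplied by a factor in $[n^{-4},n]$. Let $g$ be the $k$-th largest gap between consecutive projections. Some $k+1$ points have pairwise distances at least $g/n$, and cutting the $k-1$ largest gaps leaves groups of diameter at most $n^5g$. Thus

$$g^2/(2n^2)\le\mathrm{OPT}\le n^{11}g^2 .$$

Round all coordinates to multiples of $g/n^3$. The total squared displacement is at most $\mathrm{OPT}$. Then, in each coordinate, shorten every gap longer than $n^7g$ between consecutive values to $n^7g$. The new instance has aspect ratio $n^{O(1)}$ and optimum $O(\mathrm{OPT})$.

A pair whose distance was shortened remains at distance at least $n^7g$. It cannot lie in one part of a partition of cost $\widetilde O(\mathrm{OPT})$. Any such partition of the new instance therefore has cost $\widetilde O(\mathrm{OPT})$ on $P$.

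*Seeding.* In the new instance, build the cells at $O(\log n)$ consecutive powers of two. The largest scale exceeds the diameter, and at the smallest only identical points share a cell. Each cell remembers the first center opened in it. Let $\mathrm{Query}(x)$ be the nearest center remembered by a cell containing $x$. This satisfies the hypotheses of Theorem D.1 with $c=2\Gamma$.

As in [7], we keep the values $\|x-\mathrm{Query}(x)\|^2$ in a balanced tree, and scan a cell only when it receives its first center. A run takes time $\widetilde O(n)$. Keep the cheapest of the partitions given by $\mathrm{Query}$ in $O(\log n)$ runs. By Markov's inequality, with high probability its cost on $P$ is $\Phi_0=\widetilde O(\mathrm{OPT})$.

*Separating the centers.* For $u=1,2,4,\dots$, let $\theta=\Phi_0/u$ and run the following procedure on the centroids of this partition in $\mathbb R^d$.

Scan the centroids by nonincreasing part size $n^0_z$. Let $r_z$ be $\sqrt{\theta/n_z^0}$ rounded up to a power of two. If $z$ shares a cell of scale $r_z$ with a centroid already kept, discard $z$ and assign its part to that centroid. Otherwise keep $z$ and record it in its cells at all $O(\log n)$ relevant scales.

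By (1), a discard costs at most $n_z^0\Gamma^2r_z^2\le4\Gamma^2\theta$. The kept centroids satisfy property 3, since cluster sizes only grow.

Take the first $u$ for which at least $k-u$ centroids are kept, and let $Z$ be these centroids. Then $u<2k$. At most $u$ centroids were discarded, so the assignment costs at most $\Phi:=(1+4\Gamma^2)\Phi_0$. This gives properties 1 and 2.

If $u>1$, the run for $u/2$ kept fewer than $k-u/2$ centroids. Performing at most $u/2$ of its discards gives an assignment $z^-(\cdot)$ with at most $k-u/2$ centers and cost at most $\Phi$. Let $\psi(z)$ be the point of $\{z^-(x):z(x)=z\}$ nearest to $z$. Then

$$\sum_zn_z\|z-\psi(z)\|^2\le\sum_{x\in P}\|z(x)-z^-(x)\|^2\le4\Phi.\qquad\square$$

### D.2 The reduced instance

**Proof of Lemma 5.2.** By Lemma 5.1, $\|z-z'\|\ge2\max(R_z,R_{z'})$ for distinct $z,z'$. So the open balls of radius $R_z$ around the points $z\in Z$ are disjoint.

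For an outer point $x$, let $\omega_x=1/p_x$ if $x$ is kept and $\omega_x=0$ otherwise. Define

$$Y(S)=\sum_zn_z\operatorname{dist}(z,S)^2,\qquad \operatorname{err}(S)=\sum_{x\text{ outer}}(\omega_x-1)\operatorname{dist}(x,S)^2,$$

$$E_z(S)=\operatorname{cost}(I_z)+|I_z|\operatorname{dist}(\mu(I_z),S)^2-\operatorname{cost}(I_z,S),$$

with $E_z=0$ if $I_z$ is empty. By (1), the first two terms of $E_z(S)$ are the cost of serving all of $I_z$ by the best single center of $S$. Hence $E_z(S)\ge0$. By the definition of $Q$,

$$\operatorname{cost}(Q,S)+\Phi_{\rm in}=\operatorname{cost}(P,S)+\operatorname{err}(S)+\sum_zE_z(S).\tag{8}$$

*Part 1.* The expected number of kept points is at most $\Phi/\lambda$, and $\Phi/\lambda\ge\log^2n$. If $p_x<1$, then $\omega_xe_x^2\le\lambda$, and for $z=z(x)$ we have $\omega_x\le\lambda/(\eta R_z)^2=4\eta^6n_z/\log^2n$. Bernstein's inequality therefore shows that, with high probability, at most $2\Phi/\lambda$ points are kept and

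$$\sum_{x\text{ outer}}\omega_xe_x^2\le2\Phi,\qquad\Big|\sum_{x\text{ outer},\,z(x)=z}(\omega_x-1)\Big|\le\eta n_z\quad\text{for all }z.\tag{9}$$

By (1), the inner centroids contribute at most $\Phi$ to $\sum_{x\in Q}w_x\|x-z(x)\|^2$. Part 1 follows.

*The error for a fixed set $S$.* For an outer $x$ with $z=z(x)$,

$$|\operatorname{dist}(x,S)^2-\operatorname{dist}(z,S)^2|\le e_x^2+2e_x\operatorname{dist}(z,S)\le2e_x^2/\eta+\eta\operatorname{dist}(z,S)^2 .$$

So we can write $\operatorname{dist}(x,S)^2=\operatorname{dist}(z,S)^2+f_x+f'_x$ with $|f_x|\le2e_x^2/\eta$ and $|f'_x|\le\eta\operatorname{dist}(z,S)^2$.

When (9) holds, the first and third terms contribute at most $4\eta Y(S)$ to $|\operatorname{err}(S)|$. The variables $(\omega_x-1)f_x$ are independent, have mean zero, are bounded by $2\lambda/\eta$, and have total variance at most $4\lambda\Phi/\eta^2$. By Bernstein's inequality, the probability that (9) holds but

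$$|\operatorname{err}(S)|\le\eta\Phi+4\eta Y(S)\tag{10}$$

fails is at most $2\exp(-\eta^4\Phi/(10\lambda))$.

*Part 2.* Fix optimal centers $S^*$ for $P$. Then $Y(S^*)\le2\Phi+2\,\mathrm{OPT}\le4\Phi$, so $|\operatorname{err}(S^*)|=O(\eta\Phi)$ with high probability. By (8), it remains to bound $\sum_zE_z(S^*)$.

Let $s_z=\operatorname{dist}(z,S^*)$. Serving $I_z$ by the center nearest to $z$ shows that

$$E_z(S^*)\le n_z\big((s_z+\eta R_z)^2-\max(0,s_z-\eta R_z)^2\big)\le n_z(4\eta s_zR_z+\eta^2R_z^2).$$

If $s_z\ge R_z/2$, this is at most $9\eta n_zs_z^2$. These terms sum to at most $36\eta\Phi$.

If $s_z<R_z/2$, it is at most $\eta\theta$. In this case, a center nearest to a point of $I_z$ lies within $s_z+2\eta R_z<R_z$ of $z$. Hence $E_z(S^*)=0$ unless the ball around $z$ contains two centers. At most $4Y(S^*)/\theta\le16\Phi/\theta$ balls contain no center. As the balls are disjoint, at most $k-|Z|+16\Phi/\theta\le17\Phi/\theta$ contain two or more. These terms sum to at most $17\eta\Phi$, which proves Part 2.

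*Part 3.* Let $S$ be as in the statement, and put $c_1=8\alpha+12$. Part 1 and the triangle inequality give

$$Y(S)\le4\operatorname{cost}(Q,S)+12\Phi\le c_1\Phi .$$

Form $S'$ by moving every center within distance $\eta^2R_z$ of some $z\in Z$ to $z$. This at most doubles the distance of the center to any point of $Z$, so $Y(S')\le4c_1\Phi$.

Every $z\notin S'$ contributes more than $\eta^4\theta/4$ to $Y(S)$. With $m=4c_1\Phi/(\eta^4\theta)\ge u$, we get $|Z\setminus S'|\le m$ and $|S'\setminus Z|\le u+m\le2m$. Each point of $S'\setminus Z$ is an average of $q$ input points or inner centroids. There are at most $(2n)^q$ such averages, and they do not depend on the sampling.

So $S'$ belongs to a family of $\exp(O(qm\log n))$ sets that is fixed before the sampling. For each of them, the failure probability of (10) is $\exp(-\Omega(m\log^2n))$. With high probability (10) holds for the whole family, and then $|\operatorname{err}(S')|=O(\eta\Phi)$.

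It remains to compare $S$ with $S'$. Every outer $x$ and every $z\in Z$ satisfy $\eta R_z\le\|x-z\|+e_x$. For $z=z(x)$ this holds because $x$ is outer, and otherwise because $\|z-z(x)\|\ge2R_z$. A center $s$ and its image $s'$ thus satisfy $\|s-s'\|\le\eta(\|x-s'\|+e_x)$. Taking minima over the centers gives

$$|\operatorname{dist}(x,S)-\operatorname{dist}(x,S')|\le\eta(\operatorname{dist}(x,S')+e_x).$$

The squares of the two distances therefore differ by $O(\eta)(\operatorname{dist}(z(x),S')^2+e_x^2)$. Summing with weights $\omega_x+1$ and using (9), we obtain $|\operatorname{err}(S)-\operatorname{err}(S')|=O(\eta\Phi)$. Part 3 now follows from (8) and $E_z(S)\ge0$. $\square$

### D.3 Main theorem for Cover-$k$-means

**Proof of Theorem 5.3.** We first analyze Algorithm 2 for any $\alpha\ge29.9$ and small $\varepsilon$. Only $\widetilde O(1)$ high-probability events are involved, and we assume that all of them hold. Recall that $\mathrm{OPT}\le\Phi$ and $\eta\Phi\le\varepsilon\,\mathrm{OPT}$.

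If $|Q|\le k$, Lemma 5.2 with $S=Q$ gives cost at most $(1+O(\varepsilon))\mathrm{OPT}$. Otherwise, $Q$ has at most $n$ points, all of weight at least $1$. By Lemma 5.2, $w(Q)\le2n$ and $\mathrm{OPT}_k(Q)\le3\Phi$. By Lemma 5.1, $\Phi/\lambda=\widetilde O(u)$, so $|Q|=\widetilde O(k)$ and $L=\widetilde O(1)$. Thus Lemma 4.3 applies.

The partition $\mathcal B$ has at most $k+(|Q|-k)/L\le k+\eta u$ parts. Since $1/n\le\eta$, its expected cost in the original space is at most

$$(1+O(\varepsilon))\,\alpha\,\mathrm{OPT}_k(Q)+O(\eta\Phi).\tag{11}$$

If $|\mathcal B|>k$, then $u\ge1/\eta>1$, so $\psi$ is available. The partition $\mathcal A$ has at most $k-u/2$ parts and cost at most $2\cdot3\Phi+2\cdot2\cdot4\Phi=22\Phi$. The fraction in Lemma 2.1 is at most $2\eta$. Step 3 therefore adds at most $4\eta(22\Phi+\operatorname{cost}(\mathcal B))$ in expectation.

The average of $q$ samples from a part $T$ has expected squared distance $\operatorname{cost}(T)/(q\,w(T))$ from $\mu(T)$, as in [13]. By (1), Step 4 multiplies the expected cost by $1+1/q$. So a bound of the form (11) holds for the centers of one run.

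By Markov's inequality, each run has cost at most $1+\varepsilon$ times this bound with probability at least $\varepsilon/(1+\varepsilon)$. With high probability, the returned set $S$ thus has $\operatorname{cost}(Q,S)$ bounded as in (11). For small $\varepsilon$ this is at most $2\alpha\Phi$, by Part 2 of Lemma 5.2. Parts 3 and 2 of that lemma then give

$$\operatorname{cost}(P,S)\le(1+O(\varepsilon))\,\alpha\,(\mathrm{OPT}_k(Q)+\Phi_{\rm in})+O(\eta\Phi)\le(1+O(\varepsilon))\,\alpha\,\mathrm{OPT}.$$

The ball covers and Lemma 4.3 take time $\widetilde O(k^{1+\rho+\varepsilon})$, and all other steps take time $\widetilde O(nd)$. The repetition in Case 3 of Lemma 4.3 ends within $O(\log n)$ trials with high probability. We may therefore abort any execution that exceeds the time bound. The total failure probability is below $1/n$.

Finally, let $\alpha\ge30$ and $\varepsilon>0$ be the constants of the theorem. Choose $\alpha_1\in[29.9,\alpha)$ with $1/(2\alpha_1-1)\le1/(2\alpha-1)+\varepsilon/2$. Then choose $\varepsilon_1\le\varepsilon/2$ so small that $(1+O(\varepsilon_1))\alpha_1\le\alpha$. Running the algorithm with $\alpha_1$ and $\varepsilon_1$ proves the theorem. $\square$

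### D.4 Reduction from closest pair

**Proof of Proposition 5.5.** Sorting detects repeated points, so assume that the closest pair has distance $r>0$. Merging that pair costs $r^2/2$. The given centers $S$ therefore satisfy $\operatorname{cost}(P,S)\le\alpha r^2/2$.

With high probability, the smallest gap $g$ in a Gaussian projection of $P$ satisfies $g/n\le r\le n^4g$. Build the cells for $P\cup S$ at all powers of two in $[g/n^3,n^5g]$. Assign each $x\in P$ to a center with which it shares a cell of the smallest possible scale. The assigned distance is at most $2\Gamma\max(\operatorname{dist}(x,S),g/n^3)$.

This exceeds $r/4$ only if $\operatorname{dist}(x,S)>r/(8\Gamma)$, which holds for at most $32\alpha\Gamma^2$ points. Reassign the $\lceil32\alpha\Gamma^2\rceil$ points with the largest assigned distances to their exact nearest centers. This takes time $\widetilde O(nd)$, and all other points are within $r/4$ of their assigned centers.

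Since $|S|<n$, two points $x,y$ have the same center. If both were reassigned, then $\|x-y\|^2\le2\operatorname{cost}(P,S)\le\alpha r^2$. Otherwise $\|x-y\|\le\sqrt{\alpha/2}\,r+r/4\le\sqrt\alpha\,r$. $\square$
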